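# A Convolution Theorem for Integrated Square Error of Multivariate Density Estimators

Claude

*Autonomous unpublished manuscript*

Integration by parts in a submodel of growing dimension is used to show that the normal law in Hall's central limit theorem for integrated square error is not a peculiarity of kernel estimators. Let a positive periodic $p$-variate density be formed by adding a stationary Gaussian field, with power law spectrum, to a continuous density. For any sequence of estimators, and almost every such density at which it attains the optimal rate, a limit law of the centred error on Hall's scale must have a normal convolution factor. This remains true after an arbitrary statistic is subtracted. The least variance of the factor is found as a function of the first order size of the error, and every law having that factor occurs for some randomised estimator. We also prove a convolution theorem for regular estimators. Finally, over a class of twice differentiable densities with bounded support, no rate-optimal estimator uniformly improves Hall's order of variance.

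*AMS subject classifications:* Primary 62G07, Secondary 62G20, 60F05.

*Key words and phrases:* convolution theorem, integrated square error, loss estimation, nonparametric density estimator, $U$-statistic.

## 1. INTRODUCTION

Suppose $\hat f$ estimates a $p$-variate density $f$ from $n$ independent observations, and write

$$I_n=\int\{\hat f(x)-f(x)\}^2\,dx$$

for its integrated square error (ISE). Estimators are designed to make the mean of $I_n$ small, but it is $I_n$ itself that is incurred. Hall [9] measured the gap between the two. For a kernel estimator with optimal window and a twice differentiable density, he proved that

$$n^{(p+8)/2(p+4)}\{I_n-E(I_n)\}\tag{1.1}$$

is asymptotically normal. Could a different estimator keep its ISE closer to the mean? Which other limit laws are possible? How much of the gap can be detected from the data, by cross-validation or by any other device? We consider these questions for arbitrary estimators.

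The limit theorems known to us treat one estimator at a time: kernel estimators [3, 9], the Grenander estimator [13], or the Bayes rule for a Gaussian sequence [6]. Lower bounds valid for all estimators concern the size of the error, in mean [5] or in quantile [15], rather than its spread. Work on confidence balls [14, 16] limits how well the error can be bounded by a statistic. It does not apply to (1.1), where the centring depends on $f$. Closest in spirit are the bounds of Hall and Marron [12] and Hall and Johnstone [11] for estimating the smoothing parameter which minimises ISE, and the result of Bates, Hastie and Tibshirani [1] that cross-validation does not track the realised error of least squares. These concern particular families of estimators.

In parametric theory the corresponding questions are settled by Hájek's convolution theorem [8] and by Le Cam's almost everywhere version of it; see [19, Chap. 8]. We prove analogues of both for ISE. The main result, Theorem 3, concerns positive periodic densities obtained by a Gaussian perturbation of smoothness $s>0$. Fix any estimators and any statistics $T_n$. For almost every such $f$, if

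$$n^{2s/(2s+p)}I_n\le \ell+o_p(1)\qquad\text{and}\qquad n^{(4s+p)/2(2s+p)}(I_n-T_n-c_n)\to\mu$$

in distribution, for some constants $c_n$ which may depend on $f$, then

$$\mu=N(0,v)*\mu'$$

for some law $\mu'$. Here $v>0$ is an explicit function of $\ell$, $f$ and the spectrum of the perturbation. It cannot be increased, and every $\mu'$ occurs. When $s=2$ the norming is that of (1.1).

As a consequence, in this model no statistic has limiting correlation greater than $1/3$ with the ISE of the Wiener-type kernel estimator constructed in Section 4, whatever the dimension and smoothness. Theorem 2 shows that Hall's variance formula, evaluated at a projection kernel, is the exact bound for regular estimators of a positive continuous periodic density. Theorem 4 shows that the norming in (1.1) cannot be improved, in the sense of maximum variance, by an estimator which is rate-optimal over a class of twice differentiable densities with bounded support.

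The method is to displace the *true density* slightly, in the direction of the random error of a kernel estimate. The ISE of every accurate estimator then falls. The centring constant is essentially unaffected, because for given $f$ the displacement has mean zero and is spread over many directions. The score for the displacement is a degenerate $U$-statistic plus a linear term, of the kind studied in [9], and it supplies the normal factor. The argument draws on the van Trees inequality [7], Bhattacharyya's second order score [2] and Stein's characterisation of the normal law [17]. Small perturbations are used to bound fluctuations from below, in other problems, by Chatterjee [4].

Section 2 gives the general theorem. Section 3 introduces the quadratic forms needed to apply it, and Section 4 obtains the results described above. The lemmas are proved in Section 5.

## 2. CONVOLUTION THEOREM FOR SUBMODELS OF GROWING DIMENSION

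Estimators take values in $L^2$, statistics are real valued, and both may be randomised. A law $\mu$ *has a normal factor of variance* $v$ if $\mu=N(0,v)*\mu'$ for some law $\mu'$. By the continuity theorem for characteristic functions, such $v$ form a closed bounded interval containing zero. We write $|\cdot|$ for Hilbert space norm and $\|\cdot\|$ for operator norm.

The following objects may all depend on $n$, except for the constant $C$. Let $k\to\infty$ with $k\log n/n\to0$. Let $e=(e_j)$ be a vector of at most $Ck$ orthonormal functions. We assume that they integrate to zero, vanish outside a set $\mathcal X$ of finite measure, and satisfy $|e(x)|^2\le Ck$. Let $g\in L^2$ integrate to one and be nonnegative off $\mathcal X$. Put

$$f_\theta=g+n^{-1/2}\langle\theta,e\rangle,\qquad \Omega=\{\theta:C^{-1}\le f_\theta\le C\text{ on }\mathcal X\},\qquad J=\int_{\mathcal X}ee^{\mathsf T}/f_\theta .$$

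Let $\pi$ be the law, or the density, of a vector with coordinates $\theta_j=\tau_j\xi_j$, where $\tau_j\ge C^{-1}$. The $\xi_j$ are independent, and either all are standard normal, or all have the *bump density*, proportional to $\exp\{-1/(1-x^2)\}$ on $(-1,1)$. Define $Y=-\nabla\log\pi$ and the diagonal matrix $\Lambda=\nabla Y$. Gradients are always with respect to $\theta$. Given symmetric matrices $B$ and $D$ of norm at most $C$, not depending on $\theta$, set

$$\sigma^2(\theta)=k^{-1}\operatorname{tr}(2BJBJ+BJB\Lambda),$$

$$\rho(\theta)=k^{-1}\big[\operatorname{tr}\{(B-D)J(B-D)\}+|DY|^2\big].$$

Our hypotheses on an estimator and a statistic $T_n$ will always be that, for some constants $\ell$ and $c_n$ and some law $\mu$,

$$nI_n/k\le\ell+o_p(1),\tag{2.1}$$

$$nk^{-1/2}(I_n-T_n-c_n)\to\mu\quad\text{in distribution}.\tag{2.2}$$

**THEOREM 1.** *For any estimators and statistics there are sets $\Omega^*\subset\Omega$ with the following properties. First, $\pi(\Omega\setminus\Omega^*)\to0$, at a rate depending only on $C$ and the sequence $k$. Second, suppose that along some subsequence we have $\theta_n\in\Omega^*$ and*

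$$\sigma^2(\theta_n)\to\sigma^2\in(0,\infty),\qquad\rho(\theta_n)\to\rho,\qquad k^{-1}\operatorname{tr}D\to\alpha,$$

*and that (2.1) and (2.2) hold when the true density is $f_{\theta_n}$. Then $\mu$ has a normal factor of variance*

$$4\{\alpha-(\ell\rho)^{1/2}\}_+^2/\sigma^2 .$$

No smoothness is required of the estimator as a function of the data. Only the parameter is differentiated.

*Proof of Theorem 1.* We may assume $\Omega$ is nonempty. Let $\zeta(\theta)=\{1-\operatorname{dist}(\theta,\Omega)\}_+$, and let $\Omega'$ be its support, which is compact. Since $\sup|f_\theta-f_{\theta'}|\le(Ck/n)^{1/2}|\theta-\theta'|$, for large $n$ we have $(2C)^{-1}\le f_\theta\le2C$ on $\mathcal X$ for all $\theta$ near $\Omega'$. Write $E_\theta$ for expectation under $f_\theta$, and $E=\int_{\Omega'}E_\theta(\cdot)\,d\pi$. The spaces $L^r$ below refer to $E$. All bounds are uniform in $g$, the estimator and $T_n$.

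Put $u_i=e(X_i)/f_\theta(X_i)$ and

$$Z=n^{-1/2}\sum_iu_i,\qquad\hat J=n^{-1}\sum_iu_iu_i^{\mathsf T},\qquad G=k^{-1/2}BZ .$$

Then $Z$ is the score, with mean zero and covariance $J$. Also $\|J\|\le2C$ and $\nabla Z=-\hat J$. Integration over $\theta$, with the data fixed, gives

$$E\{\operatorname{div}F+\langle F,Z-Y\rangle\}=0\tag{2.3}$$

for each of the vector fields $F$ used below. Indeed, they are locally Lipschitz where $\pi>0$, and they vanish off $\Omega'$. In the bump case they and their derivatives grow at most like a power of the reciprocal distance to the edge of the support of $\pi$, so no boundary term arises.

Define

$$S=\operatorname{div}G+\langle G,Z-Y\rangle=k^{-1/2}\Big\{n^{-1}\sum_{i\ne j}\langle u_i,Bu_j\rangle-\langle Z,BY\rangle\Big\}.$$

This is the $U$-statistic and linear term mentioned in Section 1. Taking $F=\Phi G$ in (2.3), we obtain

$$E(S\Phi)=-E\langle G,\nabla\Phi\rangle.\tag{2.4}$$

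**LEMMA 1.** *The variables $k^{-1/2}|Z|$, $k^{-1/2}|Y|$ and $\|\hat J\|$ are bounded in every $L^r$, $r<\infty$, and $E\|\Lambda\|^2=O(k^{1/2})$. The variables $S$, $|\nabla S|$, $\sigma^2(\theta)$ and $|\nabla\sigma^2(\theta)|$ are bounded in $L^2$, and*

$$\langle G,\nabla S\rangle+\sigma^2(\theta)\to0\quad\text{in }L^2.$$

Let

$$\varepsilon=n^{1/2}\int(\hat f-f_\theta)e,\qquad L=nk^{-1/2}(I_n-T_n),\qquad\Gamma=2k^{-1}\langle\varepsilon,BZ\rangle .$$

The quantity $nI_n-|\varepsilon|^2$ is nonnegative and does not depend on $\theta$. Hence

$$\nabla L=-2k^{-1/2}\varepsilon,\qquad\langle G,\nabla L\rangle=-\Gamma,\qquad\nabla\Gamma=-2k^{-1}(BZ+\hat JB\varepsilon).$$

For a positive integer $R$, let $\chi=\chi_R(|\varepsilon|^2/k)$, where $\chi_R$ is smooth, takes values in $[0,1]$, equals one on $[0,R]$ and vanishes beyond $R+1$. Then $|\nabla\chi|=O(k^{-1/2})$. On the set $|\varepsilon|^2\le(R+1)k$, the variables $|\nabla L|$, $\Gamma$ and $k^{1/2}|\nabla\Gamma|$ are bounded in every $L^r$.

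Fix $t\in\mathbb R^3$ and define

$$\phi=\chi\exp\{i(t_1L+t_2S+t_3\Gamma)\},\qquad W=S-i\{t_1\Gamma+t_2\sigma^2(\theta)\},\qquad\Delta(\theta)=E_\theta(W\phi).$$

The main step is to prove that

$$\int\zeta|\Delta|^2\,d\pi\to0.\tag{2.5}$$

The preceding bounds show that $W\phi$ and $|\nabla\phi|$ are bounded in $L^2$, and that $|\nabla(W\phi)|$ is bounded in $L^1$. They also show that

$$\langle G,\nabla\phi\rangle=-i\{t_1\Gamma+t_2\sigma^2(\theta)\}\phi+r_n,\qquad E|r_n|^2\to0.\tag{2.6}$$

Now $\nabla\Delta=E_\theta(ZW\phi)+E_\theta\nabla(W\phi)$. The Cauchy–Schwarz inequality, applied in each direction, gives

$$|E_\theta(ZW\phi)|^2\le\|J\|\,E_\theta|W\phi|^2 .$$

This bound does not involve the dimension. It follows that $\Psi=\zeta\bar\Delta$ satisfies $E|\Psi|^2=O(1)$ and $E|\nabla\Psi|=O(1)$. Apply (2.4) with $\Phi=\Psi\phi$, and use (2.6):

$$\int\zeta|\Delta|^2d\pi=E(\Psi W\phi)=-E(\Psi r_n)-E(\phi\langle G,\nabla\Psi\rangle).$$

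The first term on the right tends to zero. Since $\nabla\Psi$ does not depend on the data,

$$E_\theta|\langle G,\nabla\Psi\rangle|\le k^{-1/2}\|B\|\,\|J\|^{1/2}|\nabla\Psi|,$$

and so the second term is $O(k^{-1/2})$. This proves (2.5).

Next we need a form of the van Trees identity which holds in probability. Let

$$\Xi=\langle\varepsilon,D(Z-Y)\rangle-\operatorname{tr}D=\operatorname{div}(D\varepsilon)+\langle D\varepsilon,Z-Y\rangle.$$

Its gradient is $\nabla\Xi=-D(Z-Y)-(\hat J+\Lambda)D\varepsilon$. On the set $|\varepsilon|^2\le(R+1)k$, Lemma 1 shows that $\Xi=O(k)$ and $|\nabla\Xi|=O(k^{3/4})$ in $L^1$. Taking $F=\zeta\chi\Xi D\varepsilon$ in (2.3), we find that

$$E(\zeta\chi\Xi^2)=-E\{\Xi\langle D\varepsilon,\nabla(\zeta\chi)\rangle\}-E\{\zeta\chi\langle D\varepsilon,\nabla\Xi\rangle\}=O(k^{3/2}).\tag{2.7}$$

Enumerate the pairs $(t,R)$ with $t\in\mathbb Q^3$, and use a subscript $l$ for the $l$th pair. By (2.5) and (2.7), the integral over $\Omega$ of

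$$\sum_l2^{-l}\min\{1,\ |\Delta_l(\theta)|+k^{-2}E_\theta(\chi_l\Xi^2)\}$$

is bounded by a sequence $\delta_n\to0$ depending only on $C$ and $k$. Let $\Omega^*$ consist of those $\theta\in\Omega$ at which $\pi>0$, this sum is at most $\delta_n^{1/2}$, and $|Y|^2\le C'k$. For large enough $C'$ the last condition fails with probability $O(k^{-1})$. This gives the first assertion.

Now take $\theta_n\in\Omega^*$ as in the theorem, and fix $R>\ell$. By (2.1), $\chi=1$ with probability tending to one, and therefore $\Xi=o_p(k)$. The variance bound (5.1) below, together with $|Y|^2\le C'k$, shows that $k^{-1}|(B-D)Z+DY|^2\to\rho$ in probability. Consequently

$$\tfrac12\Gamma=k^{-1}\{\operatorname{tr}D+\Xi+\langle\varepsilon,(B-D)Z+DY\rangle\}\ge\alpha-(\ell\rho)^{1/2}-o_p(1).\tag{2.8}$$

Subtract $nk^{-1/2}c_n$ from $L$, which leaves $|\Delta(\theta_n)|$ unchanged. Under $\theta_n$, both $S$ and $\chi\Gamma$ have bounded second moments. Along a further subsequence $(L,S,\Gamma)$ therefore has a limit in law, which we denote by the same letters. Uniform integrability gives

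$$E\big[\{S-i(t_1\Gamma+t_2\sigma^2)\}\exp\{i(t_1L+t_2S+t_3\Gamma)\}\big]=0$$

for rational $t$, and hence for all $t$. By Fourier inversion,

$$E\{S\psi(L,S,\Gamma)\}=E\{\Gamma\,\partial_1\psi(L,S,\Gamma)+\sigma^2\partial_2\psi(L,S,\Gamma)\}$$

for every smooth $\psi$ of compact support. Put $L_0=L-\Gamma S/\sigma^2$, and choose $\psi=\psi_1(L_0,\Gamma)\psi_2(S)$ with $\psi_1,\psi_2$ smooth and compactly supported. The derivatives of $\psi_1$ cancel, leaving

$$E[\psi_1(L_0,\Gamma)\{S\psi_2(S)-\sigma^2\psi_2'(S)\}]=0.$$

Thus the measure $\nu(dx)=E\{\psi_1(L_0,\Gamma);S\in dx\}$ solves $\sigma^2\nu'+x\nu=0$ in the sense of distributions, and is a multiple of $N(0,\sigma^2)$. Hence $S$ is $N(0,\sigma^2)$ and independent of $(L_0,\Gamma)$. Given $(L_0,\Gamma)$, the variable $L=L_0+\Gamma S/\sigma^2$ is normal with variance $\Gamma^2/\sigma^2$. By (2.8) this is almost surely at least $4\{\alpha-(\ell\rho)^{1/2}\}_+^2/\sigma^2$, and the theorem follows. ∎

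## 3. QUADRATIC FORMS ARISING IN DENSITY ESTIMATION

We now work on the torus $\mathbb T=\mathbb R^p/\mathbb Z^p$. For each pair $\pm j$ of nonzero lattice points, let $e_j$ and $e_{-j}$ be $2^{1/2}\cos(2\pi j\cdot x)$ and $2^{1/2}\sin(2\pi j\cdot x)$. A double integral is always over $(x,\omega)\in\mathbb T\times\mathbb R^p$.

Let $N\to\infty$; it plays the part of the reciprocal window size. Suppose $\beta$ is bounded, even, compactly supported and continuous almost everywhere on $\mathbb R^p$. We write $\beta_N$ for the operator which multiplies the Fourier coefficient at $j$ by $\beta(j/N)$. A continuous function $\varphi$ on $\mathbb T$ acts by multiplication. Call an operator *admissible* if it is a fixed finite sum of products of such factors, each product containing some $\beta_N$. Its *symbol* is obtained by replacing the factors by $\beta(\omega)$ and $\varphi(x)$. Admissible operators have bounded norm and rank $O(N^p)$. The next lemma is a standard fact of Szegő type.

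**LEMMA 2.** *If $M$ is admissible with symbol $m$, then $N^{-p}\operatorname{tr}M\to\iint m$.*

Consider finite sums $b=\sum_l\varphi_l(x)\beta_l(\omega)$, where the $\varphi_l$ are real trigonometric polynomials and the $\beta_l$ are even and continuous, with compact support in $\mathbb R^p\setminus\{0\}$. Put

$$\operatorname{Op}(b)=\tfrac12\sum_l(\varphi_l\beta_{l,N}+\beta_{l,N}\varphi_l).$$

This operator is symmetric. For some $r$ and all large $N$, it vanishes on the orthogonal complement of

$$\operatorname{span}\{e_j:N/r\le|j|\le rN\}.\tag{3.1}$$

By the Stone–Weierstrass theorem we can fix a countable family $\mathcal S$ of these sums with the following property. Any continuous function of $(x,\omega)$ which is even in $\omega$, and has compact support avoiding $\omega=0$, is a uniform limit of members of $\mathcal S$ supported in a common compact set of that kind.

Two kinds of quadratic form will occur. Suppose first that $\xi$ is a centred Gaussian vector whose covariance has bounded norm and trace $O(k)$, and that $\|M\|=O(1)$. Then

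$$\langle\xi,M\xi\rangle-E\langle\xi,M\xi\rangle=o(k)\tag{3.2}$$

in probability, and almost surely if $k$ is a positive power of $n$. This holds because the left side is $O(k^{1/2})$ in every $L^r$. The second kind is the form treated by Hall [9].

**LEMMA 3.** *Let $e$ consist of $O(k)$ of the functions $e_j$, where $k\to\infty$ and $k/n\to0$. Let the sampling densities be uniformly bounded, and put*

$$\eta=n^{-1/2}\sum_i\{e(X_i)-Ee(X_i)\},\qquad\Sigma=\operatorname{cov}e(X_1).$$

*If $M$ is symmetric with $\|M\|=O(1)$, and $z$ is nonrandom with $|z|^2=O(k)$, then*

$$k^{-1/2}\{\langle\eta,M\eta\rangle-\operatorname{tr}(M\Sigma)+\langle z,\eta\rangle\}=O_p(1).$$

*This variable converges in distribution to $N(0,v)$ if $k^{-1}\{2\operatorname{tr}(M\Sigma M\Sigma)+\langle z,\Sigma z\rangle\}\to v$.*

The matrix $\Sigma$ differs from $\int ee^{\mathsf T}f$ by a bounded matrix of rank one. Its traces may therefore be evaluated by Lemma 2, with $\Sigma$ replaced by multiplication by $f$.

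## 4. CONVOLUTION THEOREMS FOR INTEGRATED SQUARE ERROR

**(i) Regular estimators.** Let $f_0$ be a positive continuous density on $\mathbb T$. Let $P$ be the projection onto the span of the $e_j$ with $0<|j|\le N$, and let $k$ be its rank, where $k\to\infty$ and $k\log n/n\to0$. A sequence of densities $f_n$ is *local* if

$$f_n-f_0\in\operatorname{range}P,\qquad\int(f_n-f_0)^2=O(k/n),\qquad\sup|f_n-f_0|\to0 .$$

Call $(\hat f,T_n)$ *regular* if (2.1) and (2.2) hold along every local sequence, with the same $\ell$ and $\mu$. The constants $c_n$ may depend on the sequence.

Apply Theorem 1 with $g=f_0$, independent $N(0,\tau^2)$ coordinates, and $B=D=Pf_0^2P$. Under $\pi$ we have $|\theta|^2/k\to\tau^2$ in probability. The usual bound for Gaussian trigonometric polynomials gives $\sup|f_\theta-f_0|=O_p\{(k\log k/n)^{1/2}\}$. Using Lemma 2 and (3.2), we can therefore choose $\theta_n\in\Omega^*$ so that $f_{\theta_n}$ is local and

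$$\alpha=\int f_0^2,\qquad\sigma^2=2\int f_0^2+\tau^{-2}\int f_0^3,\qquad\rho=\tau^{-2}\int f_0^4 .$$

Since $\tau$ may be arbitrarily large, we obtain the following result.

**THEOREM 2.** *If $(\hat f,T_n)$ is regular at a positive continuous density $f_0$ on $\mathbb T$, then $\mu$ has a normal factor of variance $2\int f_0^2$.*

The Fourier series estimator with frequencies $|j|\le N$ attains this bound, provided its integrated square bias at $f_0$ is $O(k/n)$. For that estimator $nI_n-|\eta|^2$ is nonrandom, and Lemmas 2 and 3 show that it is regular with $T_n=0$ and $\mu=N(0,2\int f_0^2)$.

**(ii) Arbitrary estimators.** Let $s>0$. Let $q$ be positive, even and continuous on $\mathbb R^p\setminus\{0\}$, and homogeneous of degree $-(2s+p)$. Let $g$ be any positive continuous density on $\mathbb T$. With independent standard normal $\xi_j$, set

$$f=g+\sum_{j\ne0}q(j)^{1/2}\xi_je_j .\tag{4.1}$$

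The random series has Hölder smoothness of every order less than $s$. The event $\min f>0$ has positive probability, and we write $\Pi$ for the law of $f$ given this event. In steps (ii) and (iii) we take

$$N=n^{1/(2s+p)},\qquad k=N^p,$$

so that $k/n=n^{-2s/(2s+p)}$ and $nk^{-1/2}=n^{(4s+p)/2(2s+p)}$. Without the conditioning, the coefficients $\theta_j$ of $n^{1/2}(f-g)$ are independent $N(0,q(j/N))$.

Writing $f$ for $f(x)$ and $q$ for $q(\omega)$, define for $\lambda\ge0$

$$w=\frac{4f^2q}{f+2q},\qquad a_\lambda=\frac{q}{q+f+\lambda w},$$

$$\ell_f(\lambda)=\iint\{a_\lambda^2f+(1-a_\lambda)^2q\},\qquad v_f(\lambda)=\iint a_\lambda^2w.\tag{4.2}$$

Both integrals are finite, positive and continuous in $\lambda$. The function $\ell_f$ increases strictly from $\ell_f(0)$ to infinity. Indeed, $a_\lambda$ decreases to zero from the pointwise minimiser $a_0$, and $q$ is not integrable at the origin.

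Take $b_1,b_2\in\mathcal S$ with $b_1\ne0$, and put $B=\operatorname{Op}(b_1)$ and $D=\operatorname{Op}(b_2)$. Condition on the coefficients in (4.1) outside a space (3.1) carrying both operators. Apply Theorem 1 to the remaining coefficients, for each sufficiently large integer $C$. The bound on $\pi(\Omega\setminus\Omega^*)$ is uniform in the coefficients held fixed, and there are only countably many triples $(b_1,b_2,C)$. We may thus choose one subsequence along which this bound is summable for every triple. By the Borel–Cantelli lemma, $\Pi$-almost every $f$ lies in $\Omega^*$ eventually along that subsequence, for every triple with $C^{-1}\le f\le C$.

By Lemma 2 and (3.2), the limits required in Theorem 1 exist almost surely. They are

$$\alpha=\iint b_2,\qquad\sigma^2=\iint b_1^2\Big(\frac2{f^2}+\frac1{fq}\Big)=4\iint\frac{b_1^2}w,\qquad\rho=\iint\Big\{\frac{(b_1-b_2)^2}f+\frac{b_2^2}q\Big\}.$$

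Fix $f$ outside the exceptional null set, and suppose (2.1) and (2.2) hold. Then $\mu$ has a normal factor of variance $4\{\alpha-(\ell\rho)^{1/2}\}_+^2/\sigma^2$ for all such $b_1,b_2$. Truncation and uniform approximation extend this to any pair which is even in $\omega$ and continuous for $\omega\ne0$, provided the three integrals converge absolutely. For $\lambda>0$ choose

$$b_2=(1-a_\lambda)q,\qquad b_1=(1-a_\lambda)q-a_\lambda f=\lambda a_\lambda w .$$

Then $\rho=\ell_f(\lambda)$ and $\sigma^2=4\lambda^2v_f(\lambda)$, while $\alpha-\rho=\iint a_\lambda b_1=\lambda v_f(\lambda)$. Hence $\mu$ has a normal factor of variance

$$\frac{\big[\lambda v_f(\lambda)+\ell_f(\lambda)-\{\ell\,\ell_f(\lambda)\}^{1/2}\big]_+^2}{\lambda^2v_f(\lambda)}.\tag{4.3}$$

This is at least $v_f(\lambda)$ whenever $\ell\le\ell_f(\lambda)$. If $\ell=\ell_f(0)$, letting $\lambda\to0$ gives a factor of variance $v_f(0)$. If $\ell<\ell_f(0)$, then (4.3) is unbounded as $\lambda\to0$, which is impossible.

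**(iii) Attainment of the bound.** Fix an even, continuous, compactly supported $\beta$ which equals one near the origin. For $a$ in the countable set $\mathcal A=\beta+\mathcal S$, let $A=\beta_N+\operatorname{Op}(a-\beta)$. Let $y$ have coefficients

$$y_j=n^{-1/2}\sum_i\Big\{e_j(X_i)-\int ge_j\Big\},$$

so that $y=\theta+\eta$. Then $\hat f_a=g+n^{-1/2}Ay$ is an estimator of kernel type, with local transfer function $a(x,\omega)$. Denote its ISE by $I_n(a)$. Let $M$ be either the operator formed in the same way from some $m\in\mathcal A$, or $M=A^2$, in which case $m=a^2$. Define the statistic $Q=\langle y,(M-A^2)y\rangle$.

**LEMMA 4.** *For $\Pi$-almost every $f$ and all such $a$ and $m$, we have, in probability under $f$,*

$$nI_n(a)/k\to\iint\{a^2f+(1-a)^2q\},\qquad Q/k\to\iint(m-a^2)(f+q).\tag{4.4}$$

*Moreover $k^{-1/2}\{nI_n(a)+Q\}$, suitably centred, is asymptotically normal with variance*

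$$V(a,m)=\iint\{2m^2f^2+4(m-a)^2fq\}.$$

The last integrand is least when $m=2qa/(f+2q)$, and it then equals $a^2w$.

Fix $\lambda\ge0$, a law $\mu'$ and $0<\delta<1$. For each $f$ there are $a,m\in\mathcal A$ and a rational $z_0$ such that:

- the first limit in (4.4) is within $\delta$ of $\ell_f(\lambda)$;
- $V(a,m)$ is within $\delta$ of $v_f(\lambda)$;
- the second limit in (4.4) lies in $(z_0,z_0+\delta)$.

To find them, use common continuous cutoffs to alter $a_\lambda$ and $2qa_\lambda/(f+2q)$ to one near the origin and to zero near infinity. Then approximate uniformly.

The first such triple in a fixed enumeration is a countably valued measurable function of $f$. Since $f$ is determined by the infinite sample, martingale convergence shows that the posterior mode of the triple is eventually correct, for $\Pi$-almost every $f$. An estimator may therefore use the triple as though it were known.

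Let $U$ have law $\mu'$ and be independent of the data. Put $j(n)=(n,0,\dots,0)$, and define

$$\hat f=\hat f_a+n^{-1/2}(Q-kz_0+k^{1/2}U)_+^{1/2}\,e_{j(n)}.\tag{4.5}$$

The quantity in parentheses is $O_p(k)$, and is positive with probability tending to one. For large $n$ the function $e_{j(n)}$ is orthogonal to the range of $A$, and $\theta_{j(n)}\to0$ almost surely. Hence

$$nI_n=nI_n(a)+Q-kz_0+k^{1/2}U+o_p(k^{1/2}).$$

By Lemma 4, $nI_n/k$ has a limit within $2\delta$ of $\ell_f(\lambda)$. Also (2.2) holds with $T_n=0$ and $\mu=N(0,V(a,m))*\mu'$.

It remains to remove $\delta$. Let $\gamma_n(f,\delta)$ be the sum of two Prokhorov distances. The first is from the law of $nI_n/k$ to the point mass at $\ell_f(\lambda)$. The second is the infimum over $c$ of the distance from the law of $nk^{-1/2}(I_n-c)$ to $N(0,v_f(\lambda))*\mu'$. We have shown that $\limsup_n\gamma_n(f,\delta)\le3\delta^{1/3}$ almost surely. Take $\delta_l=2^{-l}$, and choose increasing $n_l$ with

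$$\Pi\Big\{\sup_{n\ge n_l}\gamma_n(f,\delta_l)>4\delta_l^{1/3}\Big\}\le2^{-l}.$$

Use the estimator for $\delta_l$ when $n_l\le n<n_{l+1}$. By the Borel–Cantelli lemma, both distances then tend to zero for almost every $f$.

Steps (ii) and (iii) together prove our main result.

**THEOREM 3.** *Let $\Pi$ be the law of the density (4.1), conditioned to be positive. Let $k=n^{p/(2s+p)}$, and define $\ell_f$ and $v_f$ by (4.2).*

*(a) For any sequences of estimators and statistics, the following holds for $\Pi$-almost every $f$. Suppose (2.1) and (2.2) hold under $f$, for some $\ell$, $c_n$ and $\mu$ which may depend on $f$. Then $\ell=\ell_f(\lambda)$ for a unique $\lambda\ge0$, and for some law $\mu'$,*

$$\mu=N(0,v_f(\lambda))*\mu'.\tag{4.6}$$

*(b) Conversely, for each $\lambda\ge0$ and each law $\mu'$ there are randomised estimators, depending on $g$ and $q$, with the following property. For $\Pi$-almost every $f$, we have $nI_n/k\to\ell_f(\lambda)$ in probability, and (2.2) holds with $T_n=0$ and the law (4.6).*

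When $T_n=0$ and (2.2) holds, condition (2.1) is satisfied for some $\ell$ as soon as $I_n=O_p(n^{-2s/(2s+p)})$. An exceptional set cannot be avoided in (a), as a constant estimator shows. The extra term in (4.5) serves only to prove sharpness.

Little is lost by omitting that term. Repeat step (iii) without it, taking $\lambda=0$ and $M=A^2$. This gives a kernel-type estimator $\hat f^\circ$ whose transfer function approximates the Wiener filter $a_0=q/(q+f)$. For almost every $f$ it attains the least first order error $\ell_f(0)$, and its ISE is asymptotically normal with variance

$$V(a_0,a_0^2)=\iint a_0^2w\Big\{1+\frac{qf}{2(q+f)^2}\Big\}\le\frac98\,v_f(0).$$

Suppose that its standardised ISE and a statistic have a joint limit $(L,T)$. Applying Theorem 3(a) to each rational multiple of the statistic gives $\operatorname{var}(L-cT)\ge\frac89\operatorname{var}L$ for all rational $c$. This proves the following.

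**COROLLARY.** *Let $I_n$ be the ISE of $\hat f^\circ$, and let $T_n$ be any statistics. For $\Pi$-almost every $f$, if $nk^{-1/2}(I_n-c_n,\,T_n-c_n')$ converges in distribution to $(L,T)$ for some constants $c_n,c_n'$, and $0<\operatorname{var}T<\infty$, then*

$$|\operatorname{corr}(L,T)|\le\tfrac13 .$$

**(iv) Twice differentiable densities.** We return finally to $\mathbb R^p$. Let $\mathcal F$ be the class of densities which vanish outside $[-1,2]^p$ and have continuous second partial derivatives bounded by $C_0$. Take $C_0$ so large that some $f_0\in\mathcal F$ equals a constant $c_0>0$ on $[0,1]^p$ and has second derivatives bounded by $C_0/2$.

Fix $\ell>0$ and $0<\kappa<1$. Put $k=n^{p/(p+4)}$, and divide $[0,1]^p$ into cubes $x_j+[0,h]^p$, where $1/h=\lfloor\kappa n^{1/(p+4)}\rfloor$. Let $\psi$ be smooth and supported in $(0,1)^p$, with $\int\psi=0$ and $\int\psi^2=1$. In Theorem 1 take

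$$g=f_0,\qquad e_j(x)=h^{-p/2}\psi\{(x-x_j)/h\},\qquad\tau_j^2=\tau^2=4\ell i_0\kappa^{-p},$$

where the $\xi_j$ have the bump density and $i_0$ is its Fisher information. Let $B$ and $D$ be the identity.

On the support of $\pi$, the difference $f_\theta-f_0$ tends uniformly to zero. Its second derivatives are at most

$$\text{const}\cdot\tau n^{-1/2}h^{-(p+4)/2}\le\text{const}\cdot\ell^{1/2}\kappa^2 .$$

Choose $\kappa$ small enough that $f_\theta\in\mathcal F$ for large $n$. By the law of large numbers we can select $\theta_n\in\Omega^*$ for which

$$\alpha=\kappa^p,\qquad\rho=\kappa^pi_0/\tau^2,\qquad\sigma^2=\kappa^p(2c_0^{-2}+c_0^{-1}i_0\tau^{-2}).$$

The variance supplied by Theorem 1 is then $v=\kappa^{2p}/\sigma^2>0$.

Suppose that $\limsup\, nE(I_n)/k<\ell$ under $f_{\theta_n}$, and that $n^2\operatorname{var}(I_n)/k\to v'<v$ along a subsequence. Chebyshev's inequality gives (2.1) there. Along a further subsequence, (2.2) holds with $T_n=0$ and $c_n=E(I_n)$. By Fatou's lemma the limit has variance at most $v'$, contradicting Theorem 1. We have proved:

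**THEOREM 4.** *For each $\ell>0$ there is $v>0$, depending only on $\ell$ and $\mathcal F$, such that every sequence of estimators with*

$$\limsup_{n\to\infty}\ n^{4/(p+4)}\sup_{f\in\mathcal F}E_f(I_n)<\ell$$

*satisfies*

$$\liminf_{n\to\infty}\ n^{(p+8)/(p+4)}\sup_{f\in\mathcal F}\operatorname{var}_f(I_n)\ge v .$$

## 5. PROOFS OF LEMMAS

*Proof of Lemma 1.* The variables $Y_j$ and their first two derivatives have bounded moments of all orders. This gives the bound for $|Y|$, and also

$$E\|\Lambda\|^2\le\Big(E\sum_j\Lambda_{jj}^4\Big)^{1/2}=O(k^{1/2}).$$

The next estimates hold under $E_\theta$, uniformly on $\Omega'$. A centred sum of $n$ independent vectors, each of length at most $c$, has $L^r$ norm at most $\text{const}\cdot n^{1/2}c$, whatever the dimension. Since $|u_i|^2=O(k)$, we get $|Z|=O(k^{1/2})$ in $L^r$. Consider also

$$Z^*=-\nabla\operatorname{tr}(B\hat J)=2n^{-3/2}\sum_i\langle u_i,Bu_i\rangle u_i .$$

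Its mean has length at most $2n^{-1/2}\|J\|^{1/2}(E_\theta\langle u_1,Bu_1\rangle^2)^{1/2}=O(kn^{-1/2})$. Its centred part is $O(k^{3/2}/n)$ in $L^r$. Hence $|Z^*|=o(k^{1/2})$ in every $L^r$.

The matrix Bernstein inequality [18] bounds the probability that a sum of independent centred symmetric $d\times d$ matrices has norm exceeding $x$ by $2d\exp\{-x^2/(2\nu+2cx/3)\}$. Here $c$ bounds the norms of the summands, and $\nu$ is the norm of the sum of their expected squares. For $\hat J-J$ we have $d=O(k)$, and both $c$ and $\nu$ are $O(k/n)$. Since $k\log n/n\to0$, it follows that $\|\hat J-J\|\to0$ in every $L^r$.

For symmetric $M$ not depending on the data, we separate diagonal from off-diagonal terms to obtain

$$E_\theta\{\langle Z,MZ\rangle-\operatorname{tr}(MJ)\}^2\le2\operatorname{tr}(MJMJ)+n^{-1}E_\theta\langle u_1,Mu_1\rangle^2\le\text{const}\cdot k\|M\|^2.\tag{5.1}$$

Similarly $kE_\theta(S^2)\le2\operatorname{tr}(BJBJ)+\langle BY,JBY\rangle$, so that $S$ is bounded in $L^2$. Differentiating $k^{1/2}S=\langle Z,BZ\rangle-\operatorname{tr}(B\hat J)-\langle Z,BY\rangle$ gives

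$$k^{1/2}\nabla S=-2\hat JBZ+Z^*+\hat JBY-\Lambda BZ.$$

Each term is $O(k^{1/2})$ in $L^2$; for the last, use $E_\theta|\Lambda BZ|^2\le\text{const}\cdot\sum_j\Lambda_{jj}^2$. Taking the inner product with $G$, and replacing $\hat J$ by $J$, we find that in $L^2$

$$\langle G,\nabla S\rangle=-k^{-1}\langle Z,(2BJB+B\Lambda B)Z\rangle+k^{-1}\langle Z,BJBY\rangle+o(1).$$

The middle term has second moment $O(k^{-1})$. By (5.1), the first term differs from $-\sigma^2(\theta)$ by a variable with second moment $O\{k^{-1}(1+E\|\Lambda\|^2)\}=o(1)$.

Finally, $\|J(\theta)-J(\theta')\|\le\text{const}\cdot(k/n)^{1/2}|\theta-\theta'|$ near $\Omega'$. Therefore $|\sigma^2(\theta)|+|\nabla\sigma^2(\theta)|$ is at most a constant multiple of $1+k^{-1}\sum_j(|Y_j'|+|Y_j''|)$, which is bounded in $L^2$. ∎

*Proof of Lemma 2.* It suffices to treat one product. As its rank is $O(N^p)$, uniform approximation and linearity reduce us to the case where each multiplication factor is a character $\exp(2\pi i\,l\cdot x)$. If the frequencies $l$ do not sum to zero, both the trace and the integral vanish. If they do, the trace is $\sum_j\prod_r\beta_r\{(j+l_r')/N\}$ for certain fixed lattice points $l_r'$. After division by $N^p$ this converges to $\int\prod_r\beta_r$, by dominated convergence. ∎

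*Proof of Lemma 3.* Put $\bar e=e-Ee(X_1)$, so that $|\bar e|^2=O(k)$. The diagonal terms of $\langle\eta,M\eta\rangle$ have total mean $\operatorname{tr}(M\Sigma)$ and variance $O(k^2/n)=o(k)$. The rest of the variable is the sum of the martingale differences $\sum_{j<i}H(X_i,X_j)+l(X_i)$, where

$$H(x,x')=2n^{-1}k^{-1/2}\langle\bar e(x),M\bar e(x')\rangle,\qquad l(x)=(nk)^{-1/2}\langle z,\bar e(x)\rangle .$$

The variance of this sum is $k^{-1}\{2(1-n^{-1})\operatorname{tr}(M\Sigma M\Sigma)+\langle z,\Sigma z\rangle\}=O(1)$.

Let $H_2(x,x')=E\{H(X_1,x)H(X_1,x')\}$, and consider the differences $\sum_{j<i}H(X_i,X_j)$. The proof of [9, Theorem 1] bounds both the sum of their fourth moments, and the variance of the sum of their conditional variances, by a constant multiple of

$$n^4E\{H_2^2(X_1,X_2)\}+n^3E\{H^4(X_1,X_2)\}.$$

The first term equals $16k^{-2}\operatorname{tr}\{(M\Sigma)^4\}=O(k^{-1})$. The second is $O(k/n)$, because $\sup H^2=O(k/n^2)$ and $E(H^2)=O(n^{-2})$. For the linear part we have $\sup|l|=O\{(k/n)^{1/2}\}$. The conditional covariances between the two parts sum to

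$$2n^{-3/2}k^{-1}\sum_j(n-j)\langle M\Sigma z,\bar e(X_j)\rangle,$$

which has mean zero and variance $O(k^{-1})$. Thus Lyapunov's condition holds, and the conditional variance converges in probability to $v$. The martingale central limit theorem [10, Corollary 3.1] completes the proof. ∎

*Proof of Lemma 4.* For some $r$ and all large $N$, the symmetric operators $1-A$, $M-A$ and $M-A^2$ annihilate the frequencies $|j|<N/r$. In forms involving these operators we may delete those coordinates from $\theta$. What remains is, before the conditioning on positivity, a Gaussian vector whose covariance has bounded norm and trace $O(k)$. So (3.2) applies.

The means of the forms are found from Lemma 2. Against an admissible operator, whose rank is $O(k)$, the function $q$ may be truncated at high frequencies with an error that is an arbitrarily small multiple of $k$. The identity operator contributes a Riemann sum. Hence, almost surely,

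$$k^{-1}|(1-A)\theta|^2\to\iint(1-a)^2q,\qquad k^{-1}\langle\theta,(M-A^2)\theta\rangle\to\iint(m-a^2)q,$$

$$k^{-1}\langle(M-A)\theta,\varphi(M-A)\theta\rangle\to\iint(m-a)^2\varphi q.\tag{5.2}$$

We may take (5.2) to hold simultaneously for a countable dense set of continuous $\varphi$ containing $\varphi=1$. It then holds for all continuous $\varphi$, and in particular for $\varphi=f$.

Fix such an $f$. Substituting $y=\theta+\eta$, we have

$$nI_n(a)=\langle\eta,A^2\eta\rangle-2\langle\eta,A(1-A)\theta\rangle+|(1-A)\theta|^2,$$

$$Q=\langle\eta,(M-A^2)\eta\rangle+2\langle\eta,(M-A^2)\theta\rangle+\langle\theta,(M-A^2)\theta\rangle .$$

The limits (4.4) follow from Lemma 2 and the first assertion of Lemma 3. Adding the two expansions, we see that $nI_n(a)+Q$ differs by a constant from

$$\langle\eta,M\eta\rangle+\langle z,\eta\rangle,\qquad z=2(M-A)\theta .$$

Here $|z|^2=O(k)$ and $\langle z,\Sigma z\rangle=\langle z,fz\rangle-\langle z,f\rangle^2$. The subtracted term is $o(k)$, since $z$ involves only frequencies $|j|\ge N/r$ and $f\in L^2$. By Lemma 2 and (5.2),

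$$k^{-1}\{2\operatorname{tr}(M\Sigma M\Sigma)+\langle z,\Sigma z\rangle\}\to V(a,m),$$

and Lemma 3 gives the normal limit. ∎
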